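# SIGN GRADIENT DESCENT CAN CONVERGE TO SADDLE POINTS UNDER DECAYING LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With learning rate $\delta/\sqrt{k+1}$ and mini-batch size $k+1$, the sign stochastic gradient method (signSGD) is known to find points of small gradient. It has been suggested that a changing learning rate and a high dimension might also keep it from getting stuck at saddle points, even without noise. We show that this fails in the worst case. We construct a six-dimensional quadratic with a non-degenerate saddle to which sign gradient descent converges from an open set of initial points, for every polynomially decaying learning rate. On a related smooth objective in dimension $d$, Gaussian initialisation leads to a saddle with probability $1-e^{-\Omega(d)}$. We then determine how much noise removes the trap. With Gaussian gradient noise and the learning rate above, mini-batch sizes between $k+1$ and a small multiple of $k\log k$ avoid any given non-degenerate saddle almost surely, whereas a large multiple of $k\log k$ brings the trap back.

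## 1 INTRODUCTION

Gradient descent with a small learning rate avoids non-degenerate saddle points from almost every initial point, but it can be slow to leave them. Sign methods look like a remedy, because their steps do not shrink with the gradient. SignSGD performs the update

$$x_{k+1}=x_k-\delta_k\,\mathrm{sign}(\bar g_k), \tag{1}$$

where $\bar g_k$ averages $n_k$ stochastic gradients. With exact gradients we call it signGD.

Bernstein et al. (2018a) proved a rate of convergence to first order critical points under the schedules

$$\delta_k=\frac{\delta}{\sqrt{k+1}},\qquad n_k=k+1. \tag{2}$$

Their experiments showed that signGD with a fixed learning rate can fall into a periodic orbit around a saddle. They hypothesised that this might become very unlikely in higher dimension with a varying learning rate, and they asked when signSGD can be expected to escape saddles.

The hypothesis is natural. A periodic orbit needs its steps to cancel exactly, and decay spoils the cancellation. Moreover, the iterate must now shrink as fast as the learning rate in every direction, including a direction of negative curvature.

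**Our contribution**: we show that it can do so. Our trap is a cycle that repeats, four times smaller, whenever the learning rate has fallen by a factor of four. It exists for an open set of Hessians in every dimension $d\ge6$, and for every convex schedule with $\delta_k\to0$ and $\delta_{k+1}/\delta_k\to1$. It also survives adversarial gradient errors that are a small fraction of $\delta_k$. Hence the theorem of Bernstein et al. cannot be improved to exclude saddles under its own assumptions.

We also prove a converse. If the gradient noise has non-degenerate covariance and bounded third moments, then schedule (2) avoids non-degenerate saddles almost surely. For Gaussian noise, the mini-batches can grow faster by a factor of order $\log k$ before this guarantee is lost, and no more.

**Outline of paper**: Section 3 lists the assumptions. Sections 4 and 5 state the negative and positive results, and Section 6 presents the example. The appendices contain the proofs.

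## 2 RELATED WORK

**Sign methods:** first order rates were developed by Bernstein et al. (2018a;b), and Tao et al. (2026) give lower bounds. Karimireddy et al. (2019) give convex examples on which signSGD fails to converge. In our example it converges, but to a saddle. The closest obstructions we know of use a fixed learning rate: the orbits observed by Bernstein et al. (2018a), and the confinement to a lattice analysed by Gonon et al. (2026). Vanishing learning rates are the usual cure for such behaviour.

**Avoiding saddles without noise:** Lee et al. (2016) proved that gradient descent avoids strict saddles from almost every initial point. Panageas et al. (2019) and Muşat & Boumal (2026) extend this to vanishing learning rates. Murray et al. (2017) prove avoidance for normalised gradient flow. Our example shows that these theorems have no general analogue for signGD with polynomially decaying learning rates.

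**Avoiding saddles with noise:** the classical result is due to Pemantle (1990). Barakat et al. (2020) and Gadat & Gavra (2020) treat adaptive methods, the latter with growing mini-batches. These works analyse the instability of a smooth mean field. The mean field of signSGD becomes discontinuous as the batch grows, so we argue from the descent inequality of Bernstein et al. (2018a) instead. Our logarithmic threshold has the same Borel–Cantelli origin as the cooling condition for simulated annealing (Hajek, 1988).

**Control theory:** two standard ideas inform the construction. The slow coordinates act like play operators from the theory of hysteresis, and the cancellation of errors within one cycle is a form of deadbeat control.

## 3 ASSUMPTIONS

The first three assumptions are those of Bernstein et al. (2018a). Write $g=\nabla f$, $g_k=g(x_k)$ and $e_k=\bar g_k-g_k$.

**Assumption 1** (Lower bound). *The objective $f$ is bounded below.*

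**Assumption 2** (Smoothness). *For all $x,y$, we have $|f(y)-f(x)-g(x)^T(y-x)|\le\frac L2\|y-x\|_2^2$.*

**Assumption 3** (Oracle). *Each query returns an independent unbiased estimate of $g(x)$, with variance at most $\sigma^2$ in every coordinate.*

Remark: exact gradients are allowed. The *Gaussian oracle* returns $g(x)+\mathcal N(0,\sigma^2I)$.

**Assumption 4** (Regular decay). *The learning rates are positive and decrease to zero, the differences $\delta_k-\delta_{k+1}$ are non-increasing, and $\delta_{k+1}/\delta_k\to1$.*

Remark: this covers $\delta(k+1)^{-p}$ for every $\delta,p>0$, as well as $\delta/\log(k+2)$.

A *non-degenerate saddle* is a critical point near which $f$ is $C^2$ and at which the Hessian is invertible and has a negative eigenvalue. We use the one-bit convention $\mathrm{sign}(0)=1$.

## 4 CONVERGENCE OF SIGNSGD TO SADDLE POINTS

The first theorem says that certain saddles can hold the iterates within a constant number of step lengths forever.

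**Theorem 1** (A robust trap). *For each $d\ge6$ there are constants $\varepsilon,R>0$ and a non-empty open set $\mathcal H$ of symmetric matrices, each with one negative and $d-1$ positive eigenvalues, with the following property.*

*Let $f$ have a non-degenerate saddle $x^*$ with Hessian in $\mathcal H$, and let Assumption 4 hold. For every sufficiently large $j$ there is a non-empty open set $B_j$ such that, if $x_j\in B_j$ and $\|e_k\|_\infty\le\varepsilon\delta_k$ for all $k\ge j$, then*

$$\|x_k-x^*\|_\infty\le R\,\delta_k\qquad\text{for all }k\ge j.$$

For our quadratic, the trap can be reached from an open set at time zero (Lemma 4). Placing many copies side by side then makes failure the typical outcome.

**Theorem 2** (Failure with high probability). *There are an absolute constant $C_+$ and functions $f_d\in C^\infty(\mathbb R^d)$, $d\ge6$, as follows. Each $f_d$ satisfies Assumptions 1 and 2 with $L$ independent of $d$. Each of its critical points is a global minimum or a non-degenerate saddle.*

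*Run (1) on $f_d$ from $x_0\sim\mathcal N(0,r_0^2I)$, $r_0>0$, using the Gaussian oracle with $\sigma\ge0$. Suppose that Assumption 4 holds, that $\sum_k\delta_k=\infty$, and that*

$$n_k\delta_k^2\ge C_+\sigma^2\log k\qquad\text{for all large }k. \tag{3}$$

*Then $x_k$ converges to a non-degenerate saddle with probability at least $1-e^{-\rho d}$. Here $\rho>0$ depends on $r_0$, $\sigma$ and the two schedules, but not on $d$.*

Condition (3) is vacuous for exact gradients. So with $\sigma=0$, Theorem 2 applies to schedule (2) for every $\delta>0$.

## 5 HOW FAST CAN THE MINI-BATCHES GROW?

Inside the trap the gradient has size $\delta_k$, and the noise has size $\sigma/\sqrt{n_k}$. The relevant quantity is therefore $\tau_k=n_k\delta_k^2$, which schedule (2) holds constant.

**Theorem 3** (Avoidance of saddles). *Let Assumptions 2 and 3 hold, and let $x^*$ be a non-degenerate saddle. Take $\delta_k=\delta(k+1)^{-p}$ with $0<p\le\frac12$, and suppose $\tau_k\ge\tau>0$ for all $k$. Then $\mathbb P[x_k\to x^*]=0$ from every initial point in each of the following cases.*

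*(a) The sequence $\tau_k$ is bounded. Uniformly near $x^*$, the oracle noise has bounded third moments and covariance at least $\sigma_0^2I$, where $\sigma_0>0$.*

*(b) The oracle is Gaussian with $\sigma>0$, and $\tau_k\le C_-\log k$ for all large $k$. Here $C_->0$ depends only on $f,x^*,\sigma,\tau$ and $p$.*

Part (a) applies to schedule (2). Part (b) matches Theorem 2 up to a constant factor.

**Corollary 1** (The threshold is $k\log k$). *Run signSGD on $f_d$ with Gaussian initialisation, a Gaussian oracle with $\sigma>0$, learning rate $\delta/\sqrt{k+1}$, and $n_k\ge k+1$. There are constants $C_1,C_2>0$, depending only on $\sigma$ and $\delta$, such that*

$$\mathbb P[x_k\text{ converges to a saddle}]\ \begin{cases}=0&\text{if eventually }n_k\le C_1k\log k,\\ \ge1-e^{-\rho d}&\text{if eventually }n_k\ge C_2k\log k.\end{cases}$$

Increasing the batch size preserves the first order bound of Bernstein et al. per iteration. That bound therefore cannot distinguish these two regimes.

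## 6 THE EXAMPLE

Let $\gamma>0$ be a sufficiently small absolute constant. Write $X=(u,a,c,v,b,z)$, abbreviate $t=a-c/2$ and $\mu=\gamma^5$, and set

$$\begin{aligned}F(X)={}&u^2+\tfrac32(a-u)^2+\tfrac\mu2(c-a+u)^2+\mu^2\Big[\big(v-\tfrac b2\big)^2+\big(\tfrac b2-z\big)^2-\tfrac18z^2\Big]\\&+\mu^2\Big[v\big(\tfrac23c-\tfrac{11}{10}t\big)+\tfrac12bc+z\big(\tfrac{53}{80}t+\tfrac52(a-u)\big)\Big].\end{aligned}$$

Our quadratic is

$$q(x)=F(\Gamma x),\qquad\Gamma=\mathrm{diag}(1,\gamma^2,\gamma^3,1,\gamma,\gamma^3). \tag{4}$$

In the variables $X=\Gamma x$, the coordinates $u$ and $v$ take full steps and the other four take short ones. Up to positive factors and small errors, the partial derivatives are

$$\begin{aligned}\Phi_u&=u-\tfrac35a,&\Phi_v&=v-\tfrac12b+\tfrac13c-\tfrac{11}{20}t,\\ \Phi_a&=a-u,&\Phi_b&=b-v+\tfrac12c-z,\\ \Phi_c&=c-a+u,&\Phi_z&=7z-4b+\tfrac{53}{20}t+10(a-u).\end{aligned} \tag{5}$$

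Here is the intuition, with $\delta$ denoting the current learning rate. Most of the time, $u$ and $v$ swing between the values $U\pm\delta/2$ and $V\pm\delta/2$. The swinging holds the slow coordinates in place, except that each is pushed down when it exceeds a threshold. Occasionally $u$ or $v$ takes two downward steps in a row, so that its centre *slips* by $\delta$.

The pair $(u,a)$ is a clock, in which $U$ halves whenever $\delta$ halves. The coordinate $c$ tracks $\delta$. The negative curvature lies in the block $(v,b,z)$. There $V$ slips when $\delta$ falls to $D$, and $z$ moves only when $E>0$, where

$$D=3(V-z)-\tfrac{33}{10}t,\qquad E=3z-4V+\tfrac{53}{20}U,$$

and $t\approx U$ between ticks of the clock. Table 1 follows one cycle, starting with an error $h$ in $V$ and the corresponding error in $z$.

| Stage | $\delta$ | $U$ | $V$ | $z$ | $D$ | $E$ |
|---|---|---|---|---|---|---|
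| 1 | $32$ to $24-h$ | $40$ | $56+h$ | $4+\frac43h$ | $24-h$ | $-106$ |
| 2 | $24-h$ to $20$ | $40$ | $32+2h$ | $4+\frac43h$ | $-48+2h$ | $-10-4h$ |
| 3 | $20$ to $18+2h$ | $20$ | $32+2h$ | $4+\frac43h$ | $18+2h$ | $-63-4h$ |
| 4 | $18+2h$ to $10$ | $20$ | $14$ | falls to $1$ | $-24-3z$ | $3z-3$ |
| 5 | $10$ to $8$ | $10$ | $14$ | $1$ | $6$ | $-26.5$ |

Table 1: One cycle of the trap, in units where the learning rate starts at 32.

Suppose $h>0$. Negative curvature makes the first slip of $V$ come late, when the learning rate is smaller, and the error doubles. But $z$ is being held, so the second slip feels positive curvature. It comes early and is larger by exactly $2h$. The cycle ends at a quarter of the error-free starting state, with $h$ removed. In this way the decay of the learning rate converts an error in position into a correcting change in step length.

## 7 DISCUSSION

These are worst-case results. The quadratic (4) is very badly conditioned, and the exponent $\rho$ that our proof supplies is tiny. Since $\mathcal H$ is open, a random rotation of (4) retains the trap with positive probability. We make no claim about typical rotations, or about the tube function in the experiments of Bernstein et al.

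Theorem 3 is asymptotic and gives no escape time. We also leave open whether six dimensions are necessary, and what happens with momentum.

## 8 CONCLUSION

A regularly decaying learning rate does not suffice for sign gradient descent to avoid saddle points, and a high dimension can make failure more likely. Non-degenerate noise does rule out non-degenerate saddles under schedule (2). For Gaussian noise and that learning rate, the guarantee lasts up to mini-batches of order $k\log k$ and, in general, no further.

## A PROVING THAT THE CYCLE REPEATS

In this appendix we study, under Assumption 4, any sequence satisfying

$$X_{k+1}=X_k-\delta_k\Gamma\,\mathrm{sign}(\Phi(X_k)+\xi_k),\qquad\|\xi_k\|_\infty\le\gamma^4\delta_k,\qquad\delta_k-\delta_{k+1}\le\gamma^4\delta_k. \tag{6}$$

Constants in $O(\cdot)$ are absolute, and $\theta=\sqrt\gamma$. We often drop the time index.

Call $(X,\delta)$ *good at scale $S>0$* if, after dividing $X$ and $\delta$ by $S$, we have

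$$u=40\pm\delta/2,\qquad v=V\pm\delta/2,\qquad|V-56|<\tfrac1{10}$$

for some $V$ and some choice of the two signs, and

$$|\delta-32|,\ \ |a-56|,\ \ |c-32|,\ \ |b-V-z|,\ \ |3z-4V+212|\ <\ \theta.$$

Once the signs are fixed, $S$ and $V$ are continuous functions of $X$. So for each $\delta>0$, the points $X$ that are good at some scale form a non-empty open set.

**Proposition 1.** *Let $\gamma$ be sufficiently small, and let $(X_j,\delta_j)$ be good at scale $S$. Let $j'$ be the first time with $\delta_{j'}\le8S$. Then $(X_{j'},\delta_{j'})$ is good, and $\|X_k\|_\infty\le11\delta_k$ for $j\le k\le j'$.*

System (6) is invariant under rescaling, so we take $S=1$. Then $7<\delta_k<33$ throughout. We first describe the two kinds of coordinate.

**Lemma 1** (Swinging). *Suppose $u_{i+1}=u_i-s_i\delta_i$, with signs $s_i$ alternating for $j\le i<k$. Put $U=u_j-s_j\delta_j/2$. Then $u_i=U+(-1)^{i-j}s_j\delta_i/2+O(\gamma^4)$ for $j\le i\le k$. The same holds for $v$.*

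*Proof.* The increments of $u_i-(-1)^{i-j}s_j\delta_i/2$ alternate in sign and have non-increasing magnitudes $(\delta_i-\delta_{i+1})/2$. Their partial sums are bounded by the first magnitude. $\square$

We speak of the *high* and *low* times of a swing. The swing continues as long as the coordinate steps down at high times and up at low times. A *slip* is a downward step at a low time $j$. We then regard $j$ as the first high time of a new swing, whose centre is lower by $\delta_j+O(\gamma^4)$.

**Lemma 2** (Following). *Let $y_{k+1}=y_k-\nu\delta_ks_k$ on a time interval starting at $j$. Suppose $s_k=1$ at all times of one parity (pushes). At the other times (tests), suppose $s_k=\mathrm{sign}(y_k-m_k)$ whenever $|y_k-m_k|>e$, where $0\le m_k-m_{k+1}\le\nu$. Then:*

*(i) $y_k\le y_i+O(\nu)$ for $j\le i\le k$. This uses only the pushes.*

*(ii) $\min(y_j,m_k)-O(e+\nu)\le y_k\le\max\big(m_k,\ y_j-7\nu(k-j)\big)+O(e+\nu)$.*

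*Consequently $y_k=\min(y_j,m_k)+O(e+\nu)$ once $k-j\ge(y_j-m_j)/\nu$. If $y_j\le m_j+O(e+\nu)$, this holds from the start.*

*Proof.* Alternating signs move $y$ by $O(\nu)$ in total, because $\delta_k$ is monotone. Replacing upward steps by downward steps only lowers $y$. This gives (i).

For the lower bound in (ii), take the last test $i<k$ with $s_i=1$. There $y_i\ge m_i-e\ge m_k-e$, and the later signs alternate. If there is no such test, the signs alternate from time $j$.

For the upper bound, take the last test $i<k$ with $s_i=-1$. There $y_i\le m_i+e$. After that step, $y$ falls by at least $7\nu$ per step while $m$ falls by at most $\nu$. If there is no such test, $y$ falls at this rate from time $j$. $\square$

*Proof of Proposition 1.* The estimates below are established by induction on time. They hold as long as the stated swings and pushes persist, and we check that they force those signs at the next step. Except close to a slip, which we treat separately, these checks have a margin bounded below by an absolute constant. The implied constants therefore do not grow during the induction.

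**Step 1: the clock.** While $u$ swings about $U$, we have $\Phi_a=a-(U+\delta/2)+O(\gamma^4)$ at its high times, and the same expression plus $\delta$ at its low times. So Lemma 2 applies to $a$, with $m=U+\delta/2$ and pushes at low times. It gives

$$a=U+\delta/2+O(\eta), \tag{7}$$

where we may take $\eta=\theta$ from the start and $\eta=\gamma$ once $\delta\le31$. Therefore

$$\Phi_u=\tfrac15(2U+\delta)+O(\eta)\ \text{ at high times},\qquad\Phi_u=\tfrac15(2U-4\delta)+O(\eta)\ \text{ at low times}.$$

The swing continues until a slip at a time $i$ with $\delta_i=U/2+O(\gamma)$. The new centre is $U'=\delta_i+O(\gamma)$, and $a_i=\frac52\delta_i+O(\gamma)$.

Call the next $\lceil21/\gamma^2\rceil$ steps a *tick*. During a tick, $\delta$ changes by $O(\gamma^2)$, while $c$ and $z$ change by $O(\gamma)$. We claim that the new swing persists through the tick.

At low times, Lemma 2 gives $a\ge\frac32\delta-O(\gamma)$. Hence $\Phi_u\le-\frac25\delta+O(\gamma)$, as required.

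For high times, note that $\Phi_u(X_i)\ge-O(\gamma^4)$, because $u$ stepped down at time $i$. Until $a$ first falls below $2\delta_i$, we have $\Phi_a\ge\delta/2-O(\gamma)$, so $a$ falls by at least $7\gamma^2$ at every step. At a high time $k>i$ in this period,

$$\Phi_u(X_k)\ge\Phi_u(X_i)+\big(\tfrac{21}5\gamma^2-O(\gamma^4)\big)(k-i)>\|\xi_k\|_\infty.$$

Afterwards $a\le2\delta+O(\gamma)$ by Lemma 2(i), so $\Phi_u\ge\frac3{10}\delta-O(\gamma)$ at high times. This proves the claim.

By the end of the tick, Lemma 2 restores (7) with centre $U'$. There are thus exactly two ticks in the cycle, at $\delta=20+O(\gamma)$ and $\delta=10+O(\gamma)$.

**Step 2: the coordinate $c$.** Outside ticks, (7) gives $\Phi_c=c+O(\eta)$ at high times of $u$, and $\Phi_c=c-\delta+O(\eta)$ at low times. Apply Lemma 2 with $m=\delta$ and pushes at high times. Restart it when $\delta$ passes 31 and after each tick.

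From now on, let $\eta=\theta$ while $\delta>30$ and $\eta=\gamma$ afterwards. We obtain $c=\delta+O(\eta)$ throughout the cycle. Hence $t=U+O(\eta)$ outside ticks, and $t$ lies within $O(\gamma)$ of $[U',U]$ during a tick. Both $c$ and $t$ change by $O(\gamma^2)$ per step.

**Step 3: slips of $v$.** Let $v$ swing about $V$, and put $\ell=b-V-z$. Substituting into (5) gives, up to $O(\eta)$,

$$\begin{array}{lll}\Phi_v=\frac16(D+5\delta)-\frac12\ell,&\Phi_b=\ell&\text{at high times of }v,\\[2pt] \Phi_v=\frac16(D-\delta)-\frac12\ell,&\Phi_b=\ell+\delta&\text{at low times of }v.\end{array} \tag{8}$$

Outside ticks, again up to $O(\eta)$,

$$\Phi_z=E-4\ell\ \text{ at high times of }u,\qquad\Phi_z=E-4\ell+10\delta\ \text{ at low times of }u. \tag{9}$$

Call the $\lceil25/\gamma\rceil$ steps after a slip of $v$ a *recovery*. During a recovery, $\delta,c,t$ and $z$ change by $O(\gamma)$. Step 4 will confirm that there are two recoveries, both with $\delta<24.5$. It will also confirm that, outside ticks and recoveries, $z$ is pushed at every low time of $u$.

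By Lemma 2(i), $z$ therefore stays within $O(\gamma)$ of its running minimum $\hat z$. So Lemma 2 applies to $b$, with $m=V+\hat z$ and pushes at low times of $v$. Before the first slip it gives $\ell=O(\theta)$. By (8), as long as $D+5\delta\ge1$, the swing continues until a slip at a time $i$ with

$$\delta_i=D+O(\theta).$$

With respect to the new centre, we then have $D=-2\delta_i+O(\theta)$ and $\ell=\delta_i+O(\theta)$. We check that the new swing persists through the recovery.

At low times, Lemma 2 gives $\ell\ge-O(\gamma)$, so $\Phi_v\le-\delta/2+O(\theta)$.

For high times, start from $\Phi_v(X_i)\ge-O(\gamma^4)$. Until $\ell$ first falls below $\delta_i/2$, the coordinate $b$ falls by at least $7\gamma$ at every step. At a high time $k>i$ in this period, (5) gives

$$\Phi_v(X_k)\ge\Phi_v(X_i)+\big(\tfrac72\gamma-O(\gamma^2)\big)(k-i)>\|\xi_k\|_\infty.$$

Afterwards, Lemma 2(i) and (8) give $\Phi_v\ge\delta/4-O(\theta)$ at high times.

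So the swing persists. By Lemma 2, $\ell=O(\gamma)$ from the end of the recovery until the next slip.

**Step 4: the five stages.** Write the initial centre as $V=56+h$ with $|h|<\frac1{10}$. Then initially $z=4+\frac43h+O(\theta)$. We verify Table 1 up to errors $O(\theta)$.

By (9), outside ticks and recoveries, the signs of $z$ alternate whenever $-10\delta+1\le E\le-1$. This condition holds in stages 1, 2, 3 and 5. In those stages $z$ is therefore constant up to $O(\gamma)$.

*Stage 1.* Here $D=24-h+O(\theta)$. So $v$ slips at $\delta=24-h+O(\theta)$, leaving $V=32+2h+O(\theta)$.

*Stage 2 and the first tick.* Here $\delta\ge20-O(\gamma)$, and $D$ lies between $-48+2h$ and $18+2h$ up to $O(\theta)$. Hence $-5\delta+1\le D\le\delta-1$, and $v$ keeps swinging.

*Stage 3.* Here $D=18+2h+O(\theta)$. So $v$ slips at $\delta=18+2h+O(\theta)$, leaving $V=14+O(\theta)$.

*Stage 4.* After the recovery, $\ell=O(\gamma)$. By (9), Lemma 2 applies to $z$, with pushes at low times of $u$, tolerance $e=O(\gamma)$, and constant threshold $m=(4V-53)/3=1+O(\theta)$. After $O(\gamma^{-3})$ steps, during which $\delta$ changes by $O(\gamma)$, we obtain

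$$3z-4V+53=O(\gamma). \tag{10}$$

Throughout this stage $-37\le D\le-26$ and $\delta\ge10-O(\gamma)$, so $v$ keeps swinging.

*The second tick and stage 5.* Here $-28\le D\le6+O(\theta)$ and $\delta\ge8-O(\gamma)$, so $v$ keeps swinging. Since $z$ changes by $O(\gamma)$, relation (10) persists.

**Step 5: closing the cycle.** At time $j'$ we have $V=14+O(\theta)$. Also, each of

$$\delta-8,\quad U-10,\quad a-14,\quad c-8,\quad b-V-z,\quad3z-4V+53$$

is $O(\gamma)$. Define $S'$ by $u=40S'\pm\delta/2$, with the sign given by the current swing. Then $S'=\frac14+O(\gamma)$. Adjust $V$ by $O(\gamma^4)$ so that $v=V\pm\delta/2$ exactly.

After division by $S'$, we have $V=56+O(\theta)$, and the other five errors in the definition of a good state are $O(\gamma)$. For small $\gamma$, these errors are below $\frac1{10}$ and $\theta$ respectively. Finally, every coordinate stayed below 73 in absolute value while $\delta>7$. This gives $\|X_k\|_\infty\le11\delta_k$. $\square$

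## B PROVING CONVERGENCE TO SADDLE POINTS

**Lemma 3.** *For small $\gamma$, the Hessian of $q$ has positive diagonal entries, five positive eigenvalues and one negative eigenvalue.*

*Proof.* It suffices to consider $F$, whose Hessian has diagonal $(5+\mu,\,3+\mu,\,\mu,\,2\mu^2,\,\mu^2,\,\frac74\mu^2)$. Replace $c$ by $c/\sqrt\mu$ and $(v,b,z)$ by $(v,b,z)/\mu$. This preserves the signature. As $\mu\to0$, the form tends to

$$u^2+\tfrac32(a-u)^2+\tfrac12c^2+(v-\tfrac b2)^2+(\tfrac b2-z)^2-\tfrac18z^2,$$

which is non-degenerate and has the stated signature. $\square$

*Proof of Theorem 1.* Take $x^*=0$. Differentiating (4) gives

$$\partial_iq(x)=\omega_i\big(\Phi_i(X)+O(\gamma^5\|X\|_\infty)\big),\qquad\omega=\big(5,\ 3\gamma^2,\ \gamma^8,\ 2\gamma^{10},\ \gamma^{11},\ \tfrac14\gamma^{13}\big).$$

Put $\varepsilon=\gamma^{17}/16$ and $R=11\gamma^{-3}$. Suppose $\|X_k\|_\infty\le11\delta_k$. Then, for small $\gamma$, a sign step on $q$ with gradient error at most $2\varepsilon\delta_k$ has the form (6).

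Let $H$ be the Hessian of $q(x_1,\dots,x_6)+\frac12\sum_{i>6}x_i^2$. Let $\mathcal H$ be a neighbourhood of $H$ on which the signature is constant and $\|H'-H\|_{\infty\to\infty}<\varepsilon/(2R)$. For large $k$,

$$\|x\|_\infty\le R\delta_k\quad\Longrightarrow\quad\|g(x)-Hx\|_\infty\le\varepsilon\delta_k.$$

Take $j$ so large that this implication and the last condition of (6) hold for all $k\ge j$. Let $B_j$ consist of the points whose first six coordinates give a good pair $(X,\delta_j)$, and whose other coordinates are smaller than $2\delta_j$ in absolute value.

We claim that, for all $k\ge j$, we have $\|X_k\|_\infty\le11\delta_k$ and the other coordinates are at most $2\delta_k$ in absolute value. Suppose this holds up to time $k$. Then $\|\bar g_i-Hx_i\|_\infty\le2\varepsilon\delta_i$ for $j\le i\le k$, so (6) holds for these steps. Extend the sequence by taking $\xi_i=0$ for $i>k$. Repeated use of Proposition 1 gives $\|X_{k+1}\|_\infty\le11\delta_{k+1}$.

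Each other coordinate either steps towards zero or starts within $2\varepsilon\delta_k$ of zero. It therefore ends within $(1+2\varepsilon)\delta_k\le2\delta_{k+1}$ of zero. This proves the claim and the theorem. $\square$

The next lemma carries the trap back to time zero.

**Lemma 4.** *Let $f\in C^2(\mathbb R^d)$ satisfy $\partial_i^2f>0$ everywhere, for each $i$. For every $j$ and every point $y$, there is a signGD trajectory with $x_j=y$ along which no partial derivative vanishes before time $j$.*

*Proof.* Given $x_{k+1}$, choose $s\in\{\pm1\}^d$ to maximise $f(x_{k+1}+\delta_ks)$, and put $x_k=x_{k+1}+\delta_ks$. Let $x'$ be the point obtained by flipping $s_i$. Maximality and strict convexity in coordinate $i$ give

$$f(x_k)\ge f(x')>f(x_k)-2\delta_ks_i\,\partial_if(x_k).$$

So $s_i\,\partial_if(x_k)>0$ for all $i$, and signGD maps $x_k$ to $x_{k+1}$. Now work backwards from $k=j-1$. $\square$

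Take $y\in B_j$. Small changes to $x_0$ and small errors $e_0,\dots,e_{j-1}$ leave the first $j$ sign vectors unchanged, so they still give $x_j\in B_j$. In particular, under Assumption 4, signGD on $q$ converges to the saddle from a non-empty open set of initial points.

We will also need a pathwise form of the descent inequality of Bernstein et al. (2018a). A wrong sign in coordinate $i$ implies $|g_{k,i}|\le|e_{k,i}|$. So Assumption 2 gives

$$f(x_{k+1})-f(x_k)\le-\delta_k\|g_k\|_1+2\delta_k\|e_k\|_1+\tfrac12Ld\,\delta_k^2. \tag{11}$$

*Proof of Theorem 2.* Let $w$ be a unit eigenvector of $\nabla^2q$ with eigenvalue $-\lambda<0$. Choose an even $C^\infty$ function $\psi$ that vanishes on $[-1,1]$, with $\psi''$ non-decreasing on $[0,\infty)$ and equal to $2\lambda$ on $[2,\infty)$. Set

$$f_6(x)=q(x)+\psi(w^Tx).$$

The function $\psi'(s)-\lambda s$ is convex on $[0,\infty)$, vanishes at zero, is negative on $(0,1]$, and tends to infinity. It therefore has exactly one positive root. So the critical points of $f_6$ are the saddle at zero and two global minima. The Hessian of $f_6$ is bounded and has positive diagonal. Both $f_6$ and $\|\nabla f_6\|$ tend to infinity with $\|x\|$.

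Let $f_d$ be the sum of $\lfloor d/6\rfloor$ copies of $f_6$ on disjoint blocks of coordinates, plus $\frac12x_i^2$ for each remaining coordinate. It has the stated properties.

*Some block is trapped.* Take $C_+=4/\varepsilon^2$. Under (3), the event $\|e_k\|_\infty>\varepsilon\delta_k$ has probability at most $12/k^2$ in a given block, for large $k$. These events are independent and each has probability less than one. So with positive probability none occurs from time $j$ on.

By Lemma 4, the block also lies in $B_j$ at time $j$ with positive probability, and this is independent of the later noise. Theorem 1 shows that the block converges to zero with some probability $\pi>0$. The blocks are independent and identically distributed. At least one therefore converges to zero with probability at least $1-(1-\pi)^{\lfloor d/6\rfloor}\ge1-e^{-\pi d/11}$.

*The whole sequence converges.* By Borel–Cantelli, almost surely $\|e_k\|_\infty\le\varepsilon\delta_k$ for all large $k$. Let $N_r$ be the $r$-neighbourhood of the finite critical set. By (11), for each $r>0$ there is $m_r>0$ such that every sufficiently late step starting outside $N_r$ lowers $f_d$ by at least $m_r\|x_{k+1}-x_k\|_2$. Since $\sum_k\delta_k=\infty$, the iterates visit every $N_r$ infinitely often. So some critical point is an accumulation point. Choose such a point $\bar x$ with the lowest objective value.

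Suppose $x_k\not\to\bar x$. Then the iterates leave the ball of some radius $r'$ about $\bar x$ infinitely often. We may assume that all other critical points are more than $3r'$ from $\bar x$. For $r<r'/4$, consider a late excursion that starts within $r$ of $\bar x$, leaves this ball, and ends on its first return to $N_r$.

The objective falls at every step of the excursion except possibly the first, which changes it by $o(1)$. It falls by at least $m_{r'/2}\,r'/3$ while the distance from $\bar x$ grows from $r'/2$ to $r'$. For small $r$, the excursion must therefore end within $r$ of a critical point of strictly lower value. This happens infinitely often for every small $r$, which contradicts the choice of $\bar x$.

So $x_k$ converges almost surely to a critical point. If any block converges to zero, that point is a non-degenerate saddle. $\square$

## C PROVING AVOIDANCE OF SADDLE POINTS

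Besides standard martingale limit theorems, we use two inequalities.

- **Dubins & Savage (1965).** Let $M_n$ be a martingale starting at zero, and let $V_n$ be the sum of the conditional variances of its increments. For $\alpha,\beta>0$, we have $\mathbb P[\exists n:M_n\ge\alpha+\beta V_n]\le1/(1+\alpha\beta)$.
- **Multivariate Berry–Esseen** (Bentkus, 2003). Let $\zeta_i\in\mathbb R^d$ be i.i.d. and centred, with invertible covariance $\Sigma$. On every convex set, the law of $n^{-1/2}\sum_{i\le n}\zeta_i$ differs from $\mathcal N(0,\Sigma)$ by at most $C_d\,\mathbb E\|\Sigma^{-1/2}\zeta_1\|_2^3/\sqrt n$.

*Proof of Theorem 3.* The plan is to show that a convergent trajectory often comes within $O(\delta_k)$ of the saddle. From there, noise can steer it to a level from which it is unlikely to climb back.

Take $x^*=0$ and $f(0)=0$, and let $H=\nabla^2f(0)$. Choose $\kappa>0$ and a small ball $N$ about zero on which $\|g(x)\|_1\ge\kappa\|x\|_2$. Fix $k_0$, and let $\mathcal E$ be the event that $x_k\to0$ and $x_k\in N$ for all $k\ge k_0$. It suffices to prove $\mathbb P[\mathcal E]=0$.

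Let $\mathcal F_k$ be the history before the $k$th mini-batch is drawn. Put

$$W_k=\frac{2\|e_k\|_1}{\delta_k}+\frac{Ld}2,\qquad Z_k=W_k-\mathbb E[W_k|\mathcal F_k],\qquad G=\frac{2d\sigma}{\sqrt\tau}+\frac{Ld}2.$$

Assumption 3 gives $\mathbb E[W_k^2|\mathcal F_k]\le G^2$. So $Z_k$ has conditional variance at most $G^2$, and (11) yields

$$f(x_{k+1})-f(x_k)\le\delta_k^2\Big(G-\frac{\kappa\|x_k\|_2}{\delta_k}+Z_k\Big)\qquad\text{when }x_k\in N. \tag{12}$$

Set $R_1=2G/\kappa$ and $R_2=\max(G,LR_1^2/2)$. Call a time $k\ge k_0$ *close* if $\|x_k\|_2\le R_1\delta_k$, and *deep* if $f(x_k)\le-2R_2\delta_k^2$.

**Step 1: there are many close times.** Let $A_n=\sum_{k=k_0}^n\delta_k^2$, which diverges because $p\le\frac12$. Since $\sum_k\delta_k^4/A_k^2<\infty$, martingale convergence and Kronecker's lemma give $\sum_{k=k_0}^n\delta_k^2Z_k=o(A_n)$ almost surely.

The term $G-\kappa\|x_k\|_2/\delta_k$ is at most $G$ at close times and at most $-G$ at other times. On $\mathcal E$ the objective values are bounded, so summing (12) shows that close times contribute at least $(\frac12-o(1))A_n$ to $A_n$. Hence

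$$\sum_{k\text{ close}}\delta_k^2=\infty\qquad\text{almost surely on }\mathcal E. \tag{13}$$

**Step 2: at a deep time, $\mathbb P[\mathcal E|\mathcal F_k]\le\frac12$.** Let $k$ be deep. On $\mathcal E$ there is a first $n>k$ with $f(x_n)>-R_2\delta_k^2$. For $k\le i<n$, the bound $|f(x)|\le\frac L2\|x\|_2^2$ gives $\|x_i\|_2\ge R_1\delta_i$. Summing (12), we obtain

$$\sum_{i=k}^{n-1}\delta_i^2Z_i\ \ge\ R_2\delta_k^2+G\sum_{i=k}^{n-1}\delta_i^2\ \ge\ R_2\delta_k^2+\frac{V_n}{G\delta_k^2}.$$

Here $V_n\le G^2\delta_k^2\sum_{i=k}^{n-1}\delta_i^2$ is the accumulated conditional variance of the left side. By Dubins–Savage, the conditional probability that such an $n$ exists is at most $1/(1+R_2/G)\le\frac12$.

**Step 3: steering from close to deep.** Since $H$ has a negative eigenvalue, there is $h\in(2\mathbb Z)^d$ with

$$\tfrac12(y+h)^TH(y+h)\le-3R_2\qquad\text{whenever }\|y\|_2\le R_1.$$

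Indeed, take a large even multiple of an integer vector on which the form is negative. Put $M=\|h\|_\infty$. As $M$ and the entries of $h$ are even, there are $M$ sign vectors with sum $-h$.

Suppose $k$ is close and the algorithm next uses these sign vectors. Then $x_{k+M}=x_k+\delta_k(h+o(1))$, so $k+M$ is deep for large $k$. Along this path $\|g_i\|_\infty\le R_3\delta_i$, where $R_3$ depends only on $H$, $R_1$ and $M$. A prescribed sign vector $s$ is therefore used at time $i$ whenever

$$s_l\sqrt{n_i}\,e_{i,l}>R_3\sqrt{\tau_i}\qquad\text{for }l=1,\dots,d. \tag{14}$$

In case (a), this describes an orthant translated by a bounded amount. The oracle covariance lies between $\sigma_0^2I$ and $d\sigma^2I$, and $n_i\to\infty$. By Berry–Esseen, the conditional probability of (14) is bounded below by a positive constant for large $i$.

In case (b), use $\mathbb P[\mathcal N(0,1)>r]\ge c_0e^{-r^2}$ for $r\ge0$, where $c_0>0$ is absolute. All $M$ steps then succeed with conditional probability at least

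$$c_0^{dM}\exp\big(-dMR_3^2\,C_-\log(k+M)/\sigma^2\big).$$

Choose $C_-=2p\sigma^2/(dMR_3^2)$.

In both cases there is $c_1>0$ such that $\mathbb P[k+M\text{ is deep}\mid\mathcal F_k]\ge c_1\delta_k^2$ at all large close times $k$.

**Step 4: conclusion.** On $\mathcal E$, the sum (13) diverges along at least one residue class modulo $M$. Apply the conditional Borel–Cantelli lemma to each class. It shows that, almost surely on $\mathcal E$, there are infinitely many deep times. By Step 2, $\mathbb P[\mathcal E|\mathcal F_k]\le\frac12$ infinitely often on $\mathcal E$. But Lévy's zero–one law gives $\mathbb P[\mathcal E|\mathcal F_k]\to1$ almost surely on $\mathcal E$. Hence $\mathbb P[\mathcal E]=0$. $\square$

*Proof of Corollary 1.* Here $\tau_k=\delta^2n_k/(k+1)\ge\delta^2$. Convergence to a saddle of $f_d$ requires some block to converge to zero. Theorem 3(b), applied to $f_6$ in each block, gives the first case with a constant independent of $d$. Theorem 2 gives the second. $\square$
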